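# Minimax Limits of Hazard-Based Double Robustness for Dynamic Treatment Regimes with Competing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of cumulative incidence under a dynamic treatment regime pair propensity scores with nested conditional means. These means are hard to model even when the event-specific hazards are not. We ask whether the hazards can take their place when treatment does not affect the time-varying covariates. Correct hazards alone then permit $\sqrt n$-consistent estimation, and so do correct propensity scores alone. Nevertheless, we prove that no estimator is uniformly consistent in both cases, unless the fitted incidence ignores every post-baseline covariate. The obstruction is that events, notably death, cut covariate paths short. For any number of visits and countably valued covariates, we determine exactly which worst-case errors are jointly attainable across the sequential patterns of correct models. For general covariates, we give an explicit estimator whose limiting error is optimal up to a factor that tends to one as the cumulative hazard tends to zero. We also obtain the minimax rate when all models are approximate.

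## 1 Introduction

Longitudinal health records are often used to estimate the risk of a clinical event under a dynamic treatment regime (DTR). When death can preclude the event, the usual target is the counterfactual cumulative incidence, which the g-formula identifies (Robins, 1986; Young et al., 2020). Three mechanisms generate the data: treatment assignment, the event-specific hazards, and the evolution of the covariates. Analysts routinely model the first two, while the third is much harder to specify.

Existing robust estimators merge the last two mechanisms into nested conditional means. With $K$ visits, the estimator of Bang and Robins (2005) is consistent under $K+1$ patterns of correct models (Molina et al., 2017). Sequentially doubly robust estimators tolerate $2^K$ patterns (Luedtke et al., 2017; Rotnitzky et al., 2017), and Díaz et al. (2024) and Shah et al. (2026) treat competing risks. On the negative side, Robins and Rotnitzky (2001) discuss models without doubly robust estimating functions, and Gabriel et al. (2024) show that certain weighted hazard regressions are not doubly robust. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove that product remainders are optimal for many functionals. To our knowledge, no earlier result determines what hazards and propensity scores can jointly achieve with time-varying covariates.

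Our question comes from Shah et al. (2026), who study fracture risk under bisphosphonate regimes. In their simulations the covariates follow a random walk that treatment does not affect. This is the setting in which conventional regression adjustment is considered adequate (Hernán and Robins, 2020). Yet their g-formula estimator is biased even with correct hazard models, because the nested means remain misspecified. Their theory also places its conditions on those means. Without treatment–confounder feedback, is there an estimator that needs only the hazards *or* the propensity scores to be correct?

We show that there is not, although either suffices by itself, and we compute the cost of not knowing which is correct. Survival can select patients on covariates that have not yet been measured. Observed data cannot distinguish this selection from errors in the propensity scores. The resulting error is roughly the probability of an event of either type, multiplied by the range of fracture risk over future covariates. It is therefore negligible relative to a rare outcome when death is also rare, but it need not be when death is common.

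Section 2 gives the setting, the estimators and the main results. Section 3 works through an example, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and Data Structure

We observe $n$ independent patients over $K\ge2$ intervals. Let $I_t$ indicate that neither fracture nor death has occurred by the end of interval $t$, with $I_0=1$. Let $N_t$ indicate that the first event is a fracture in interval $t$. At visit $t=0,\dots,K-1$, covariates $X_t$ and then a binary treatment $A_t$ are recorded if $I_t=1$. Interval $t+1$ follows. Each $X_t$ takes values in a Borel subset of a Euclidean space, and overbars denote histories.

Among event-free patients, write $\pi_t(a\mid\bar x_t,\bar a_{t-1})$ for the propensity score. The hazards are represented by $h_t=(g_t,R_t)$, where
$$
g_t=\Pr(N_t=1\mid \bar x_{t-1},\bar a_{t-1},I_{t-1}=1),\qquad
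R_t=\Pr(I_t=1\mid \bar x_{t-1},\bar a_{t-1},I_{t-1}=1).
$$
The probability of death is $1-g_t-R_t$. Put $S_t=\prod_{j=1}^tR_j$. All models below consist of laws with $\pi_t>0$ and $R_t>0$.

We suppress loss to follow-up. If the probabilities of remaining uncensored are known and bounded away from zero, inverse weighting of each summand preserves the means of our estimating functions. Censored data can also be simulated from uncensored data, so the lower bounds persist. Thus Theorems 1–4 extend to that setting.

### 2.2 Causal Estimand

A DTR assigns $d_t(\bar x_t)$ at visit $t$, and a superscript $d$ denotes evaluation at these treatments. Let $C_t=\mathbb 1(\bar A_t=\bar d_t)$ indicate compatibility, with $C_{-1}=1$. Along a covariate path $x=\bar x_{K-1}$, the cumulative incidence is
$$F(x)=\sum_{k=1}^K S^d_{k-1}(x)\,g_k^d(x).$$
The estimand $\psi$ is the average of $F$ over the covariate transitions under $d$. Under sequential ignorability, positivity and consistency, it equals the counterfactual cumulative incidence at time $K$ (Young et al., 2020; Shah et al., 2026).

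### 2.3 Assumptions and Working Models

**Assumption 1 (No feedback).** The law of $X_t$ given $(\bar X_{t-1},\bar A_{t-1},I_t=1)$ is a kernel $Q_t(\cdot\mid\bar X_{t-1})$ that does not involve $\bar A_{t-1}$.

These kernels and the law $Q_0$ of $X_0$ define a law $Q$ on complete paths, and $\psi=\int F\,dQ$.

We treat the fitted functions $\hat\pi_t$ and $\hat h_t$ as fixed, as if they came from an independent sample. Hats denote quantities computed from fitted functions.

**Assumption 2 (Interior fits).** For some $\alpha>0$, each of $\hat\pi_t(0\mid\cdot)$, $\hat\pi_t(1\mid\cdot)$, $\hat g_t$, $1-\hat g_t-\hat R_t$ and $\hat R_t-\frac12$ is at least $\alpha$.

**Assumption 3 (No isolated baseline values).** For every $x_0$ and $\iota>0$ there are infinitely many $x_0'$ with the following property. Replacing $x_0$ by $x_0'$ leaves the regime unchanged and changes each fitted function by at most $\iota$, uniformly in its other arguments.

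Assumption 3 is needed only for lower bounds on the risk. It holds if some baseline covariate ranges over an interval, or over the rationals in an interval, provided that the regime does not use it and the fits are uniformly continuous in it. Assumptions 1–3 are in force throughout.

A *pattern* declares, for each $t=1,\dots,K$, one of $\hat\pi_{t-1}$ and $\hat h_t$ to be correct. Everything else, including $Q$, is unrestricted. Among the $2^K$ patterns are
$$
\mathcal M_s=\{P:\ \pi_t=\hat\pi_t\text{ for }t<s,\quad h_t=\hat h_t\text{ for }t>s\},\qquad s=0,\dots,K.
$$
All hazards are correct in $\mathcal M_0$, and all propensity scores are correct in $\mathcal M_K$. The risk of an estimator over a model is
$$\mathcal R(\hat\psi,\mathcal M)=\sup_{P\in\mathcal M}\mathbb E_P|\hat\psi-\psi(P)|.$$
The letter $B$ denotes positive constants that depend only on $K$ and $\alpha$.

### 2.4 Estimation under a Single Pattern

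Define the treatment weights, survival weights and survival residuals by
$$
\hat W_t=\frac{C_t}{\prod_{j=0}^t\hat\pi_j^d},\qquad V_t=\frac{I_t}{\hat S_t},\qquad M_t=V_t-V_{t-1},
$$
with $\hat W_{-1}=1$. Here $\hat S_t$ is evaluated at the treatments actually received. Let
$$f_k=\hat S^d_{k-1}\hat g^d_k,\qquad r_t=\sum_{k>t}f_k .$$
Thus $r_t$ is the fitted incidence accruing after interval $t$. It cannot be evaluated for a patient who has an event in that interval, because it involves $X_t,\dots,X_{K-1}$.

We replace it by an *imputation* $c_t(\bar X_{t-1},\bar A_{t-1})$, which may be any bounded measurable function. For $c=(c_1,\dots,c_K)$, set
$$
\phi_s[c]=\sum_{k=1}^K\hat W_{k-1}N_k+\sum_{k=s+1}^K(\hat W_{s-1}-\hat W_{k-1})\,(V_{k-1}f_k-M_kc_k). \tag{1}
$$
The $k$th terms are zero unless $I_{k-1}=1$. Let $\hat\psi_s[c]$ be the sample mean of (1). The construction treats events as monotone dropout from the covariate process, in the manner of Robins et al. (1995).

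**Theorem 1.** *If $s\le u$ and $P\in\mathcal M_u$, then*
$$
\mathbb E\,\phi_s[c]-\psi=\sum_{t=s+1}^u\mathbb E\big[(\hat W_{s-1}-\hat W_{t-1})\,M_t\,\{r_t(X)-c_t\}\big], \tag{2}
$$
*where $X\sim Q$ is the complete path, constructed as in Section S.1.*

**Corollary 1.** *For every $s$, $\mathcal R(\hat\psi_s[0],\mathcal M_s)\le Bn^{-1/2}$. Under each of the other $2^K-K-1$ patterns, every estimator has risk at least $1/B$ for every $n$.*

In particular, correct hazards give $\sqrt n$-consistency without any nested regression.

If covariates continued to be observed after events, we could take $c_t=r_t(X)$. By (2), $\hat\psi_0[c]$ would then be unbiased in all $K+1$ models at once. The limits that follow are therefore caused entirely by the loss of covariate paths.

### 2.5 Estimation When the Pattern Is Unknown

#### 2.5.1 The Attainable Errors

For $s<u$, define
$$
\Delta^{\pm}_{s,u}=\inf_c\ \sup_{P\in\mathcal M_u}\ \pm\{\psi(P)-\mathbb E_P\phi_s[c]\},\qquad
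\Delta_{s,u}=\max(\Delta^+_{s,u},\Delta^-_{s,u}).
$$
These numbers depend only on the fits and the regime. Choose imputations $c^\pm_{s,u}$ that attain the infima to within $n^{-1/2}$. Set them to zero where they do not enter (2), and put $c^\pm_{s,s}=0$.

Given tolerances $b_0,\dots,b_K\in[0,\infty]$, let
$$
L_s=\min_{u\ge s}\hat\psi_s[c^-_{s,u}]-b_s,\qquad H_s=\max_{u\ge s}\hat\psi_s[c^+_{s,u}]+b_s .
$$
Start from $\theta_{K+1}=0$ and clip successively:
$$
\theta_s=\min\{\max(\theta_{s+1},L_s),H_s\},\quad s=K,\dots,0,\qquad \tilde\psi=\theta_0. \tag{3}
$$
Each step resembles a limited translation rule (Efron and Morris, 1971).

**Theorem 2.**

1. *If $b_s+b_u\ge\Delta_{s,u}$ for all $s<u$, then $\mathcal R(\tilde\psi,\mathcal M_u)\le b_u+Bn^{-1/2}$ for every $u$.*
2. *If the covariates take countably many values, then for every $n$, every estimator $\hat\psi$ and all $s<u$,*
$$\mathcal R(\hat\psi,\mathcal M_s)+\mathcal R(\hat\psi,\mathcal M_u)\ge\Delta_{s,u}.$$

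For countably valued covariates, these pairwise inequalities therefore describe exactly which limiting error bounds are attainable. In particular, the minimax risk over $\mathcal M_0\cup\mathcal M_K$ converges to $\Delta_{0,K}/2$.

Part 1 is stable under estimation error. If the functions declared correct are only within $\zeta$ of the truth in supremum norm, its bound increases by at most $B\zeta$.

#### 2.5.2 Explicit Constants

Let $r_t^{\min}$ and $r_t^{\max}$ be the infimum and supremum of $r_t$ over all continuations of $\bar x_{t-1}$, and put $\omega_t=r_t^{\max}-r_t^{\min}$. In the spirit of Manski (1990), consider the extreme imputations
$$
c_t^+=C_{t-1}r_t^{\min}+(1-C_{t-1})r_t^{\max},\qquad
c_t^-=C_{t-1}r_t^{\max}+(1-C_{t-1})r_t^{\min}.
$$

Let $\mathbb E_x^\circ$ denote expectation for a patient who has path $x$, is treated according to $\hat\pi$, and never has an event. With $\kappa_t=1/\hat S_t-1/\hat S_{t-1}$, define
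$$
\Gamma^\pm_{s,u}(x)=\sum_{t=s+1}^u\mathbb E^\circ_x\big[\,|\hat W_{s-1}-\hat W_{t-1}|\ |r_t-c_t^\pm|\ \kappa_t\big],\qquad
\Gamma_{s,u}=\sup_x\max_\pm\Gamma^\pm_{s,u}(x).
$$
Finally, let
$$\lambda_t(x)=\max_{\bar a_{t-1}}\{1-\hat R_t(\bar x_{t-1},\bar a_{t-1})\},\qquad \rho=\inf_x\prod_{t=1}^K\{1-2\lambda_t(x)\}>0 .$$

**Theorem 3.** *For general covariate spaces and all $s<u$,*
$$\rho\,\Gamma_{s,u}\le\Delta_{s,u}\le\Gamma_{s,u},$$
*and every estimator satisfies $\mathcal R(\hat\psi,\mathcal M_s)+\mathcal R(\hat\psi,\mathcal M_u)\ge\rho\,\Gamma_{s,u}$ for every $n$. If $b_s+b_u\ge\Gamma_{s,u}$ for all $s<u$, then the conclusion of Theorem 2(1) holds with $c^\pm$ in place of every $c^\pm_{s,u}$.*

Since $\rho\ge1-2\sup_x\sum_t\lambda_t(x)$, the two bounds agree to first order in the cumulative hazard. This holds uniformly in the number of visits and in the propensity scores.

The constant is simplest when $\hat R_t$ does not depend on treatment:
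$$
\Gamma_{0,K}=\sup_x\sum_{t=1}^{K-1}\Big(1-\prod_{j<t}\hat\pi^d_j\Big)\Big(\frac1{\hat S_t}-\frac1{\hat S_{t-1}}\Big)\,\omega_t . \tag{4}
$$
The three factors measure departure from the regime, the occurrence of events, and the influence of covariates not yet seen. For general fits, let $m=1-\inf\hat S_{K-1}$ and $\omega=\sup\omega_1$. Then
$$\Gamma_{s,u}\le 2\omega m/(1-m). \tag{5}$$

**Corollary 2.** *Let $\mathcal S\subseteq\{0,\dots,K\}$ have at least two elements, and let $s=\min\mathcal S$. An estimator that is uniformly consistent over $\bigcup_{u\in\mathcal S}\mathcal M_u$ exists if and only if $\hat F(x)$ depends only on $\bar x_s$.*

Double robustness in the hazards and propensity scores is thus possible only if $\hat F$ depends on baseline covariates alone. If $\hat F$ depends on the last covariate measurement, the only two patterns that can be combined are $\mathcal M_{K-1}$ and $\mathcal M_K$.

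### 2.6 Rates and Asymptotic Properties

The obstruction persists when all errors are small. Suppose that fitted transitions $\hat Q_t$, $t\ge1$, are also available and satisfy Assumption 3 in total variation. Let $\mathcal N(\epsilon,\delta,\eta)$ be the set of laws with
$$|\pi_t-\hat\pi_t|\le\epsilon,\qquad |g_t-\hat g_t|\vee|R_t-\hat R_t|\le\delta,\qquad \mathrm{TV}(Q_t,\hat Q_t)\le\eta$$
at all histories. The baseline law $Q_0$ is unrestricted.

Define the remaining incidence by $G_{K+1}=0$ and $G_t=g_t^d+R_t^d\,Q_tG_{t+1}$, where $Q_tG_{t+1}$ integrates out $x_t$ and $Q_KG_{K+1}=0$. The estimator $\hat\psi^{\rm np}$ of Shah et al. (2026), summed over intervals, is the sample mean of
$$
\hat G_1+\sum_{t=1}^K\hat W_{t-1}(N_t+I_t\hat G_{t+1}-I_{t-1}\hat G_t). \tag{6}
$$
We compare it with $\hat\psi^{\rm haz}=\hat\psi_0[\hat c]$, where $\hat c_t=\mathbb E_{\hat Q}(r_t\mid\bar x_{t-1})$.

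**Theorem 4.** *Let $\epsilon,\delta,\eta\in[0,1]$, $\mathcal N=\mathcal N(\epsilon,\delta,\eta)$ and $v=\sup_{x_0}\operatorname{Var}_{\hat Q_1(\cdot\mid x_0)}\hat G_2(x_0,X_1)$. Then*
$$
\mathcal R(\hat\psi^{\rm np},\mathcal N)\le B\{\epsilon(\delta+\eta)+n^{-1/2}\},\qquad
\mathcal R(\hat\psi^{\rm haz},\mathcal N)\le B\{\delta(\epsilon+\eta)+n^{-1/2}\}.
$$
*Every estimator satisfies $\mathcal R(\hat\psi,\mathcal N)\ge\epsilon\delta/B$ and*
$$
\mathcal R\{\hat\psi,\mathcal N(\epsilon,0,\eta)\}+\mathcal R\{\hat\psi,\mathcal N(0,\delta,\eta)\}\ge v\,\eta\min(\epsilon,\delta)/B. \tag{7}
$$

When $v>0$, the minimax risk therefore has order
$$\epsilon\delta+\eta\min(\epsilon,\delta),$$
up to an additive term of order $n^{-1/2}$. Attaining it requires knowing which of $\epsilon$ and $\delta$ is smaller. Indeed, each model in (7) separately permits the rate $n^{-1/2}$.

The new estimator is also nearly efficient.

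**Theorem 5.** *Fix $P$, and let the fits vary with $n$, with $\alpha$ fixed. Suppose that $P\in\mathcal N(\epsilon_n,\delta_n,\eta_n)$, where $\epsilon_n,\delta_n,\eta_n\to0$ and $\delta_n(\epsilon_n+\eta_n)=o(n^{-1/2})$. Then $\sqrt n(\hat\psi^{\rm haz}-\psi)\rightsquigarrow N(0,\sigma^2)$, and*
$$
\sigma^2\le\Big\{1+\frac{m^2}{4(1-m)}\Big\}\sigma^2_{\rm eff}.
$$
*Here $m=1-\inf S_{K-1}$, and $\sigma^2_{\rm eff}$ is the efficiency bound under Assumption 1, which is at most the nonparametric bound.*

For $m=0.4$, the factor in braces is below $1.07$.

## 3 A Worked Example

Take $K=2$ and binary $X_1$. Let $\hat\pi_0=\hat\pi_1=0.5$, $\hat R_1=0.8$, $\hat g_1=0.02$ and $\hat g_2=0.05+0.2X_1$. Suppose that half of the patients are destined to have $X_1=1$. Call them frail. Frailty is determined by $X_0$, but too irregularly to be learned from the sample.

In the first population, the propensity scores are correct. Under $A_0=d_0$, frail patients remain event-free in interval 1 with probability $1$, and the others with probability $0.6$. Under the other treatment these probabilities are reversed. One tenth of first-interval events are fractures, and the second-interval hazards are as fitted. Hence
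$$\psi=0.02+0.5(0.25)+0.5(0.6)(0.05)=0.16.$$

In the second population, the hazards are correct. Frail patients receive $d_0$ with probability $0.625$, and the others with probability $0.375$. The second treatment is assigned as fitted. Now
$$\psi=0.02+0.8(0.15)=0.14.$$

After averaging over frailty, the two populations produce the same data. Both reproduce every fitted hazard and propensity score. In both, $X_1=1$ for $62.5\%$ of compatible survivors and $37.5\%$ of the other survivors.

Formula (4) gives $\Gamma_{0,2}=0.5\times0.25\times0.16=0.02$, which is exactly the gap between the populations. By Theorem 3 and Lemma 1 below, the minimax risk over $\mathcal M_0\cup\mathcal M_2$ tends to one percentage point. The explicit version of (3) with $b_0=b_2=0.01$ and $b_1=\infty$ attains it.

## 4 Discussion

Selection by survival is a familiar reason why hazards lack a causal interpretation (Hernán, 2010). Our results show that it also limits their use as nuisance functions. An analyst may rely on the hazards or on the propensity scores, but protection against both failures has a price. Estimator (3) divides that price between the models as the analyst chooses.

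Several limitations remain. The lower bounds concern uniform performance when the misspecified functions are unrestricted or lie in supremum-norm balls. Smoothness assumptions could reduce them. The exact converse in Theorem 2 is proved for countable covariate spaces, and elsewhere the constant is determined only up to the factor $\rho$. The upper bounds require no feedback and a correct censoring model, although the lower bounds remain valid if feedback is allowed. Computing $\Gamma_{s,u}$ requires optimization over covariate paths, and we have not evaluated the estimators by simulation or on patient data.

---

# SUPPLEMENTARY MATERIAL

## S.1 Conventions and Preliminary Facts

Empty sums are zero and empty products are one. Measurable means universally measurable, which covers the envelopes $r_t^{\min}$ and $r_t^{\max}$ of Borel fits.

Under Assumption 1, a triple $(Q,\pi,h)$ generates data as follows. Draw the complete path $X\sim Q$, generate treatments and events sequentially, and reveal $X_t$ when $I_t=1$. This construction also defines the data and $\psi$ for triples that violate positivity. Write $\mathbb E_x$ for expectation given $X=x$. When $s$ is fixed, put $D_t=\hat W_{s-1}-\hat W_t$.

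The following facts are immediate from the construction.

- **(P1)** Given $\bar X_{t-1}$, the later covariates are independent of $(\bar A_{t-1},I_{t-1},I_t)$.
- **(P2)** If $\pi_t=\hat\pi_t$, then $\hat W_t$ has mean $\hat W_{t-1}$ given $X$ and an event-free history preceding $A_t$. If this holds for all $t<k$, then $\mathbb E_x[\hat W_{k-1}N_k]=S^d_{k-1}g^d_k$ and $\mathbb E_x[\hat W_{k-1}V_k]=S_k^d/\hat S_k^d$.
- **(P3)** Given $X$ and the history through $A_{t-1}$, the mean of $N_t$ is $I_{t-1}g_t$, and the mean of $M_t$ is $V_{t-1}(R_t/\hat R_t-1)$.
- **(P4)** $M_t=\kappa_t>0$ if $I_t=1$, and $M_t\le0$ otherwise.
- **(P5)** Changing every kernel by at most $\zeta$ changes $\psi$, and the observed law in total variation, by at most $B\zeta$. This follows by sequential coupling.

A *box* is a model that leaves $Q_0$ free and requires each other component to lie within a given uniform distance of its fit. Radius zero means that the fit is correct, and components may be unrestricted. The patterns and the sets $\mathcal N(\epsilon,\delta,\eta)$ are boxes. The first lemma is a version of the mixture argument of Robins and Ritov (1997).

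**Lemma 1.** *For $i=1,2$, let $w_i$ be a finitely supported distribution on triples with $X_0\equiv x_0$. Suppose that these triples satisfy the distance constraints of a box $\mathcal P_i$ at $x_0$, though not necessarily positivity. Let $\bar\psi_i$ be the mean of $\psi$ under $w_i$. If the two mixtures of observed laws coincide, then for every $n$ and every estimator,*
$$\mathcal R(\hat\psi,\mathcal P_1)+\mathcal R(\hat\psi,\mathcal P_2)\ge|\bar\psi_1-\bar\psi_2|.$$

*Proof.* We may assume $\hat\psi\in[0,1]$. Fix $\theta\in(0,1)$. Take $0<\iota\le\theta$ such that $\iota\le\theta\varrho$ for every positive radius $\varrho$ of the two boxes. Choose $J$ distinct points $x_0'$ as in Assumption 3.

Transfer a triple to $x_0'$ as follows. Replace each component of radius zero by its fit at $x_0'$. Copy unrestricted transitions unchanged. Mix every other component with its fit at $x_0'$, giving the fit weight $\theta$. Positivity then holds, and the constraints are preserved because $(1-\theta)(\varrho+\iota)\le\varrho$. By (P5), $\psi$ and the law of the data other than $X_0$ change by at most $B\theta$.

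Let $X_0$ be uniform on the $J$ points, and attach to each point an independent transferred draw from $w_i$. This defines a prior on $\mathcal P_i$, under which $\mathbb E|\psi-\bar\psi_i|\le J^{-1/2}+B\theta$.

With probability at least $1-n^2/J$, the sampled baseline values are distinct. Given such values, the remaining records are independent, and each has law within $B\theta$ of the common mixture. The two marginal laws of the sample are therefore within $n^2/J+Bn\theta$ in total variation.

Since $|\hat\psi-\bar\psi_1|+|\hat\psi-\bar\psi_2|\ge|\bar\psi_1-\bar\psi_2|$, the sum of the two risks is at least
$$|\bar\psi_1-\bar\psi_2|-n^2/J-2J^{-1/2}-Bn\theta.$$
Let $J\to\infty$ and $\theta\to0$. ∎

**Lemma 2.** *Suppose that a box has radius $\epsilon\le1$ for $\pi_j$ and radius $\delta\le1$ for $h_k$, where $j<k$. Then every estimator has risk at least $\epsilon\delta/B$ over it.*

*Proof.* Fix $x_0$ and start from the fitted triple, with any $Q$ if none is fitted. Let
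$$e_j=\mathbb 1(a_j=d_j)-\hat\pi_j(d_j\mid\bar x_j,\bar a_{j-1}).$$
For a uniform random sign $z$, set $\pi_j=(1+z\epsilon e_j)\hat\pi_j$ and $g_k=\hat g_k+z\alpha\delta$, keeping $R_k=\hat R_k$. The mean of $\psi$ is its fitted value.

Averaging the likelihood over $z$ gives the law of a single triple. That triple is fitted except that $g_k=\hat g_k+\alpha\epsilon\delta e_j$. It satisfies the constraints, and its $\psi$ exceeds the fitted value by
$$\alpha\epsilon\delta\,\mathbb E_Q[\hat S^d_{k-1}(1-\hat\pi_j^d)]\ge\alpha^22^{-K}\epsilon\delta.$$
Apply Lemma 1 with both boxes equal to the given one. ∎

## S.2 The Bias Formula

*Proof of Theorem 1.* We prove (2) conditionally on $X=x$, with $F(x)$ in place of $\psi$. The argument therefore also allows $c_t$ to depend on the whole path.

For $s\le t\le u$, let $y_t=\mathbb E_x[D_{t-1}V_t]$, so that $y_s=0$. For $s<t\le u$, (P2) gives
$$
\mathbb E_x[D_{t-1}V_{t-1}]=y_{t-1},\qquad\text{and hence}\qquad y_t-y_{t-1}=\mathbb E_x[D_{t-1}M_t]. \tag{S1}
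$$

Let $T_k$ collect the terms of (1) with index $k$. We compare its mean with $S^d_{k-1}g_k^d$.

For $k\le s$, the difference is zero by (P2).

For $s<k\le u$, it is $f_ky_{k-1}-\mathbb E_x[D_{k-1}M_kc_k]$ by (P2) and (S1).

For $k>u$, use $\hat W_{k-1}V_{k-1}f_k=\hat W_{k-1}I_{k-1}\hat g_k$ to write
$$T_k=\hat W_{k-1}(N_k-I_{k-1}\hat g_k)-D_{k-1}M_kc_k+\hat W_{s-1}V_{k-1}f_k .$$
By (P3), the first two terms have mean zero, and the third has mean $f_k\mathbb E_x[\hat W_{s-1}V_u]$. Since the hazards after $u$ are correct, (P2) gives
$$S^d_{k-1}g^d_k=f_kS_u^d/\hat S_u^d=f_k\mathbb E_x[\hat W_{u-1}V_u].$$
The difference is thus $f_ky_u$.

Finally,
$$\sum_{k>s}f_k\,y_{(k-1)\wedge u}=\sum_{t=s+1}^u(y_t-y_{t-1})\,r_t(x).$$
Summing the differences and applying (S1) proves the conditional identity. Integrate over $Q$. ∎

*Proof of Corollary 1.* The function $\phi_s[0]$ is bounded by $B$, and it is unbiased in $\mathcal M_s$ by (2). Any other pattern leaves both $\pi_j$ and $h_k$ unrestricted for some $j<k$. Lemma 2 then applies with $\epsilon=\delta=1$. ∎

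## S.3 The Attainable Errors

Fix $s<u$. A *node* is a history $\nu=(\bar x_{t-1},\bar a_{t-1})$ with $s<t\le u$ and $C_{s-1}=1$. Only the values of $c$ at nodes enter (2). At every node $|D_{t-1}|\ge\alpha$, and $D_{t-1}$ is negative exactly when $C_{t-1}=1$.

A *profile* $\tau$ consists of a path $x$ and a number $R_t(\nu)\in[0,1]$ for each node along that path. It defines a triple $P_\tau$ with $X\equiv x$, $\pi=\hat\pi$, and the following hazards.

- No events occur before interval $s$.
- If $s\ge1$, patients with $C_{s-1}=0$ die in interval $s$, and the others have no event in it.
- At each node the event-free probability is $R_t(\nu)$, and $g_t=(1-R_t)\hat g_t/(1-\hat R_t)$.
- After interval $u$ the hazards are the fitted ones.

Put $\beta_\tau(c)=\psi(P_\tau)-\mathbb E_{P_\tau}\phi_s[c]$. The proof of Theorem 1 did not use positivity of the true components, so it applies to $P_\tau$. Together with (P3), it gives
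$$
\beta_\tau(c)=\sum_\nu P_\tau(\text{reach }\nu)\,\frac{D_{t-1}(\nu)}{\hat S_{t-1}(\nu)}\Big\{\frac{R_t(\nu)}{\hat R_t(\nu)}-1\Big\}\{c(\nu)-r_t(x)\}. \tag{S2}
$$
This is an affine function of finitely many values of $c$.

**Lemma 3.** *The following hold for either sign.*

1. *For every imputation $c$, $\sup_{P\in\mathcal M_u}\pm\{\psi-\mathbb E_P\phi_s[c]\}=\sup_\tau\pm\beta_\tau(c)\ge0$.*
2. *For each node $\nu$ there are two profiles whose $\beta_\tau$ depend only on $c(\nu)$. If $\pm\beta_\tau(c)\le2^{K+1}$ for both, then $|c(\nu)|\le B_0:=1+2^{K+1}\alpha^{-K-2}$.*

*Proof.* A profile with $R=\hat R$ has $\beta_\tau=0$, so the supremum over profiles is nonnegative.

Given $P\in\mathcal M_u$ and a path $x$, let $\tau$ have the event-free probabilities of $P$ at the nodes along $x$. The integrand in (2) vanishes outside $\{C_{s-1}=I_s=1\}$. Given $X=x$, this event is $S_s^d(x)$ times as likely under $P$ as under $P_\tau$. Conditionally on it, the treatments and the indicators $I_t$ through interval $u$ have the same law under both. Hence
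$$F(x)-\mathbb E_x\phi_s[c]=S^d_s(x)\,\beta_\tau(c).$$
This proves "$\le$" in part 1. For the reverse inequality, mix each hazard of $P_\tau$ with a vanishing proportion of its fit and use (P5).

For part 2, take a path through $\nu$. Set $R=\hat R$ except at $\nu$, where $R$ is either $0$ or $1$. By (S2), each $\beta_\tau$ is a multiple of $c(\nu)-r_t(x)$. The two multipliers have opposite signs, and each has magnitude at least $\alpha^{K+2}$. Since $0\le r_t\le1$, the bound follows. ∎

Call a finite mixture $w$ of profiles *balanced* if its paths share $\bar x_s$ and $\beta_w=\sum_\tau w_\tau\beta_\tau(c)$ does not depend on $c$.

**Lemma 4.** *If $w$ is balanced, then every estimator satisfies $\mathcal R(\hat\psi,\mathcal M_s)+\mathcal R(\hat\psi,\mathcal M_u)\ge|\beta_w|$.*

*Proof.* Let $P^*=\sum_\tau w_\tau P_\tau$ be the mixture of observed laws. The coefficient of each $c(\nu)$ in $\beta_w$ vanishes. By (S2), the event-free probability under $P^*$ therefore equals $\hat R_t$ at every node that is reached. The definition of $g_t$ in a profile then gives fracture probability $\hat g_t$.

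Thus $P^*$ has the fitted propensity scores and the fitted hazards after interval $s$. Through interval $s$ it has the hazards common to all profiles. Its covariate transitions $Q_t^*(\cdot\mid\bar x_{t-1},\bar a_{t-1})$ may depend on treatment.

We now represent $P^*$ as a second mixture. Starting from $(\bar x_s,\bar d_{s-1})$, generate
$$a'_s,\ x'_{s+1},\ a'_{s+1},\ \dots,\ x'_{K-1},\ a'_{K-1}$$
from $\hat\pi$ and $Q^*$, without events. Since $\hat R_t>0$, every history visited has positive probability under $P^*$. There are finitely many possible outcomes.

To each outcome attach the following triple.

- Its covariate path is $(\bar x_s,x'_{s+1},\dots,x'_{K-1})$ with probability one.
- It uses $\hat\pi_t$ for $t<s$ and assigns $a_t'$ for $t\ge s$.
- It uses the common profile hazards through interval $s$ and the fitted hazards afterwards.

Each such triple has no feedback and satisfies the equalities defining $\mathcal M_s$. Averaging over outcomes restores the factors $\hat\pi_t$ and $Q_t^*$ in the likelihood of any observed record, while the other factors are unchanged. The mixture is therefore $P^*$.

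By Theorem 1, the mean of $\psi$ in the second mixture is $\mathbb E_{P^*}\phi_s[0]$. In the first mixture, whose triples satisfy the equalities defining $\mathcal M_u$, it is $\mathbb E_{P^*}\phi_s[0]+\beta_w$. Apply Lemma 1. ∎

**Lemma 5.** *Formulas (4) and (5) hold. Moreover, for either sign:*

1. *$\pm\beta_\tau(c^\pm)\le\Gamma_{s,u}$ for every profile $\tau$.*
2. *For every $x$ and $\iota>0$, there is a balanced $w$ with $\pm\beta_w\ge\rho\,\Gamma^\pm_{s,u}(x)-B\iota$.*

*Proof.* Direct calculation gives, for $i=0,1$,
$$\mathbb E_x^\circ\big[|D_{t-1}|\,\mathbb 1(C_{t-1}=i)\big]=1-\prod_{j=s}^{t-1}\hat\pi_j^d .$$
Together with $\omega_K=0$, this proves (4).

Next, $\hat F-r_t$ depends only on $\bar x_{t-1}$. Hence $\omega_t$ is the oscillation of $\hat F$ over continuations of $\bar x_{t-1}$, and it is nonincreasing along each path. The compatible histories contribute at most $\omega\sum_{t<K}\kappa^d_t$ to $\Gamma^\pm_{s,u}(x)$. The other histories contribute at most $\omega\,\mathbb E^\circ_x[\hat W_{s-1}\sum_{t<K}\kappa_t]$. The sums telescope and $\mathbb E_x^\circ\hat W_{s-1}=1$, so each contribution is at most $\omega m/(1-m)$. This proves (5).

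By (2) and the signs of $D_{t-1}$,
$$
\pm\beta_\tau(c^\pm)=\sum_{t=s+1}^u\mathbb E_{P_\tau}\big[\,|D_{t-1}|\,|r_t-c_t^\pm|\,M_t\big]. \tag{S3}
$$
By (P4), $M_t\le I_t\kappa_t$. The probability of having a given treatment history and $I_t=1$ is at most the probability of that history in the absence of events. This proves part 1.

For part 2, write $\lambda_t=\lambda_t(x)$. For $s<t\le u$ and $i\in\{0,1\}$, choose a continuation $x^{t,i}$ of $\bar x_{t-1}$ on which $r_t$ is within $\iota$ of the value that $c_t^\pm$ takes when $C_{t-1}=i$.

Profile $(t,i)$ has path $x^{t,i}$. It has $R_j=1$ for $s<j<t$, it has $R_j=\hat R_j$ for $j>t$, and
$$R_t=1-\mathbb 1(C_{t-1}=i)\,(1-\hat R_t)/\lambda_t .$$
Give it weight $\lambda_t\prod_{s<j<t}(1-2\lambda_j)$. One further profile, denoted $*$, has path $x$ and $R=1$ at all nodes. It receives the remaining weight $\prod_{s<j\le u}(1-2\lambda_j)\ge\rho$. All these paths share $\bar x_s$.

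Fix $t$. Profiles $(j,i)$ with $j<t$ use $\hat R_t$, so they contribute nothing to the time-$t$ terms of (S2) or (S3). The remaining profiles share $\bar x_{t-1}$ and reach each time-$t$ node with the same probability. At such a node, only profile $(t,C_{t-1})$ permits an event, and its relative weight among them is $\lambda_t$. Their average event probability is therefore $1-\hat R_t$. By (S2), the mixture is balanced.

Now evaluate $\pm\beta_w$ using (S3). Among these remaining profiles, the time-$t$ integrand is nonnegative unless an event occurs in interval $t$. In that case $|r_t-c_t^\pm|\le\iota$, so the integrand is at least $-B\iota$. Profile $*$ has value exactly $\Gamma^\pm_{s,u}(x)$. Part 2 follows. ∎

*Proof of Theorem 2.* Lemmas 3 and 5, with $\omega\le1$ and $\hat R_t>\frac12$, give $\Delta_{s,u}\le\Gamma_{s,u}\le2^{K+1}-2$. By Lemma 3(2), every $c^\pm_{s,u}$ is therefore bounded by $B_0$.

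*Part 1.* Let $P\in\mathcal M_u$ with $b_u<\infty$. Let $\xi$ be $n^{-1/2}$ plus the largest deviation of any sample mean used in (3) from its expectation. Then $\mathbb E\xi\le Bn^{-1/2}$. Put
$$\mathcal J=[\psi-b_u-\xi,\ \psi+b_u+\xi].$$

Every $\hat\psi_u[c]$ is unbiased, so both $L_u$ and $H_u$ lie in $\mathcal J$. Hence $\theta_u\in\mathcal J$. For $s<u$,
$$
L_s\le\psi+\Delta_{s,u}+\xi-b_s\le\psi+b_u+\xi,\qquad
H_s\ge\psi-\Delta_{s,u}-\xi+b_s\ge\psi-b_u-\xi .
$$
Each later clipping step thus maps $\mathcal J$ into itself, and $\tilde\psi\in\mathcal J$.

If the declared functions are only within $\zeta$ of the truth, (P5) shows that the same argument works with $\xi$ increased by $B\zeta$.

*Part 2.* Fix a sign and $\gamma<\Delta^\pm_{s,u}$. Because the covariate spaces are countable, every function from the nodes to $[-B_0,B_0]$ defines an imputation. By Lemma 3(1), none of them satisfies all the inequalities $\pm\beta_\tau(c)\le\gamma$.

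These functions form a compact set in the product topology, and each inequality defines a closed subset. Hence some finite family of the inequalities has no solution in that set.

Add to this family the two inequalities from Lemma 3(2) for every node that it involves. The enlarged finite system has no real solution at all, since any solution would have all its relevant coordinates in $[-B_0,B_0]$. By Farkas' lemma, some convex combination of its functions $\pm\beta_\tau$ is constant in $c$ and exceeds $\gamma$.

Group the profiles in this combination by $\bar x_s$. Different groups involve disjoint sets of nodes, so each group's contribution is constant in $c$. After normalization, at least one group is a balanced mixture with $\pm\beta_w>\gamma$. Apply Lemma 4 and let $\gamma\uparrow\Delta^\pm_{s,u}$. ∎

*Proof of Theorem 3.* The inequality $\Delta_{s,u}\le\Gamma_{s,u}$ was shown above.

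For balanced $w$ and any $c$, we have $\sup_\tau\pm\beta_\tau(c)\ge\pm\beta_w$. Lemmas 3(1) and 5(2) therefore give $\Delta_{s,u}\ge\rho\Gamma_{s,u}$. Lemmas 4 and 5(2) give the lower bound on the sum of risks. None of these steps uses countability.

Finally, by Lemmas 3(1) and 5(1), the proof of Theorem 2(1) applies with $c^\pm$ and $\Gamma_{s,u}$ in place of $c^\pm_{s,u}$ and $\Delta_{s,u}$. ∎

*Proof of Corollary 2.* We have
$$\Gamma^+_{s,u}(x)+\Gamma^-_{s,u}(x)=\sum_{t=s+1}^u\omega_t(x)\,\mathbb E^\circ_x[|D_{t-1}|\kappa_t],$$
and each expectation is positive. Since $\omega_t$ is nonincreasing along paths, $\Gamma_{s,u}=0$ exactly when $\omega_{s+1}\equiv0$. This means that $\hat F$ depends only on $\bar x_s$.

If that condition fails, Theorem 3 rules out uniform consistency. If it holds, then $\Gamma$ vanishes for all pairs in $\mathcal S$. Take $b_u=0$ for $u\in\mathcal S$ and $b_u=\infty$ otherwise. ∎

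## S.4 Rates and Asymptotic Results

*Proof of Theorem 4.* Both estimating functions are bounded by $B$, so for the upper bounds it suffices to control their biases. Let $W_t$ be the weights formed from the true propensity scores. Then
$$
\mathbb E_x\big[I_t|\hat W_t-W_t|\big]=S_t^d\,\Big|\prod_{j\le t}\pi^d_j/\hat\pi^d_j-1\Big|\le B\epsilon,\qquad \mathbb E_x[I_tW_t]\le1. \tag{S4}
$$

*The estimator $\hat\psi^{\rm np}$.* With $W$ in place of $\hat W$, the mean of (6) is an expectation under the regime, and it telescopes to $\psi$. On compatible histories, each parenthesis in (6) has conditional mean at most $B(\delta+\eta)$ in magnitude. By (S4), the bias is at most $B\epsilon(\delta+\eta)$.

*The estimator $\hat\psi^{\rm haz}$.* With $W$ in place of $\hat W$ in $\phi_0[\hat c]$, the proof of Theorem 1 applies with $u=K$. By (P3) and (P1), the bias is then
$$
\sum_{t=1}^K\mathbb E\Big[(1-W_{t-1})V_{t-1}\Big(\frac{R_t}{\hat R_t}-1\Big)\big\{\mathbb E_Q(r_t\mid\bar X_{t-1})-\hat c_t\big\}\Big].
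$$
Its magnitude is at most $B\delta\eta$. Restoring $\hat W$ adds
$$\sum_k(\hat W_{k-1}-W_{k-1})(N_k-V_{k-1}f_k+M_k\hat c_k)$$
to the estimating function. On compatible histories, the second factor has conditional mean at most $B\delta$ in magnitude. By (S4), the added bias is at most $B\epsilon\delta$.

*Lower bounds.* The bound $\epsilon\delta/B$ is Lemma 2. For (7), fix $x_0$ and put
$$q=\hat G_2-\hat Q_1\hat G_2,\qquad e=\mathbb 1(a_0=d_0)-\hat\pi_0^d,\qquad \theta=\alpha\min(\epsilon,\delta).$$
Let $z$ be a uniform random sign. Both mixtures use $Q_1=(1+z\eta q)\hat Q_1$. The first uses $\pi_0=(1+z\theta e)\hat\pi_0$, and the second uses $R_1=(1+z\theta e)\hat R_1$. All other components, including $g_1$, are fitted. Assumption 2 ensures that these are valid probabilities.

The two families satisfy the constraints of $\mathcal N(\epsilon,0,\eta)$ and $\mathcal N(0,\delta,\eta)$, respectively. In both mixtures, the likelihood equals the fitted likelihood when $I_1=0$. When $I_1=1$, it equals the fitted likelihood times $1+\theta\eta eq$.

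The mean of $\psi$ is $\hat G_1(x_0)$ in the first mixture. In the second it is
$$\hat G_1(x_0)+\theta\eta\,(1-\hat\pi_0^d)\,\hat R_1^d\,\hat Q_1(q^2).$$
Apply Lemma 1 and take the supremum over $x_0$. ∎

*Proof of Theorem 5.* For weights $\Omega_t(\bar X_{t-1},\bar A_{t-1})$, define
$$
\varphi[\Omega]=G_1-\psi+\sum_{t=1}^KW_{t-1}(N_t+I_tQ_tG_{t+1}-I_{t-1}G_t)+\sum_{t=1}^{K-1}\Omega_tI_t(G_{t+1}-Q_tG_{t+1}).
$$
The term $G_1-\psi$ and the individual summands are martingale differences in the observed temporal order. They are therefore orthogonal.

When all fits equal the truth, $\hat c_t=S_t^dQ_tG_{t+1}$ and $f_t+\hat c_t=S^d_{t-1}G_t$. Hence
$$V_{t-1}f_t-M_t\hat c_t=V_{t-1}S^d_{t-1}G_t-V_tS^d_tQ_tG_{t+1}.$$
Substituting into (1) shows that $\phi_0[\hat c]-\psi=\varphi[\Omega]$ with $\Omega_t=S_t^d/S_t$.

The fitted estimating function converges uniformly to its value at the truth, and its bias is $o(n^{-1/2})$ by the preceding proof. Chebyshev's inequality and the central limit theorem give asymptotic normality, with $\sigma^2=\operatorname{Var}\varphi[\Omega]$.

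The nonparametric efficient influence function is (6) at the truth, minus $\psi$ (Shah et al., 2026, Theorem 3, summed over intervals). It equals $\varphi[\Omega]$ with $\Omega_t=W_{t-1}$. We project it onto the tangent space of the restricted model, as Kallus and Uehara (2020) and Rotnitzky and Smucler (2020) do for other conditional independence models.

The tangent space is the orthogonal sum of the spaces for the separate likelihood factors. Only the spaces for $Q_t$, $t\ge1$, are restricted. They consist of the square-integrable functions $I_tq(\bar X_t)$ with $Q_tq=0$. Projection therefore replaces $\Omega_t=W_{t-1}$ by
$$\Omega^{\rm eff}_t=\mathbb E(W_{t-1}\mid\bar X_t,I_t=1)=S_t^d/\mathbb E_X^\circ S_t,$$
which depends only on $\bar X_{t-1}$. Here $\mathbb E^\circ$ uses the true propensity scores. Projection cannot increase variance, so $\sigma^2_{\rm eff}$ is at most the nonparametric bound.

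The variances $\sigma^2$ and $\sigma^2_{\rm eff}$ differ only through the last sum in $\varphi$. By (P1), its $t$th term has variance
$$\mathbb E_Q\big[\mathbb E_X(I_t\Omega_t^2)\operatorname{Var}_Q(G_{t+1}\mid\bar X_{t-1})\big].$$
The factor $\mathbb E_x(I_t\Omega_t^2)$ equals $(S^d_t)^2\,\mathbb E_x^\circ(1/S_t)$ for our weights and $(S_t^d)^2/\mathbb E^\circ_xS_t$ for the efficient weights. Since $1-m\le S_t\le1$, Kantorovich's inequality bounds their ratio:
$$\mathbb E^\circ_x(1/S_t)\,\mathbb E^\circ_xS_t\le\frac{(2-m)^2}{4(1-m)}=1+\frac{m^2}{4(1-m)}.$$
Summing over the orthogonal terms completes the proof. ∎
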